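\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\OCE}{\mathsf{OCE}}
\newcommand{\Mix}{\mathsf{Mix}}
\newcommand{\Spec}{\mathsf{Spec}}
\newcommand{\Coh}{\mathsf{Coh}}
\newcommand{\Conv}{\mathsf{Conv}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wh}{\widehat}

\title{Near-Optimal Sample Complexity for Reinforcement Learning\\ under All Iterated Risk Measures at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample complexity bounds for Reinforcement Learning (RL) with iterated risk measures assume that the measure is fixed before the data are drawn. We determine the cost of choosing it afterwards. With access to a generative model, we ask for one dataset that yields an $\epsilon$-optimal policy simultaneously for every measure in a family. Consider $S$ states, $A$ actions, effective horizon $H=(1-\gamma)^{-1}$, and measures no more risk-averse than Conditional Value at Risk (CVaR) at level $\tau\le1/2$. Up to logarithmic factors, the minimax sample complexity is
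\[
\frac{SAH^{4}}{\tau\epsilon^2},\qquad \frac{SAH^{17/4}}{\tau\epsilon^2},\qquad \frac{S^2AH^{4}}{\tau\epsilon^2}
\]
for all optimized certainty equivalents, all spectral measures (when $S\ge H^{3/4}$), and all law-invariant coherent measures, respectively. The first family costs no more than a single CVaR, although it is infinite-dimensional. The last costs a further factor $S$, although each of its members can be learned at the first rate. Model-based value iteration attains all three rates. The lower bounds hold for adaptive sampling and a fixed, known reward.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is often used for decisions in which bad outcomes matter more than the average. The standard time-consistent way to express this is to replace the expectation in the Bellman equation by a one-step risk measure \citep{Rus10}. \citet{DKZ25} studied the resulting problem with a generative model when the measure is CVaR at level $\tau$. For $\tau\le1/2$ they gave an upper bound of order $SAH^4/(\tau^2\epsilon^2)$ and a lower bound of order
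\begin{equation}\label{eq:n0}
n_0:=\frac{SAH^4}{\tau\epsilon^2}.
\end{equation}
They left open both this gap and the extension to other coherent measures.

CVaR is one choice among many. An optimized certainty equivalent (OCE) is specified by a utility function \citep{BT07}, and a spectral measure by a weighting of quantiles \citep{Ace02}. A law-invariant coherent measure is specified by a whole set of such weightings \citep{Kus01}, or equivalently by an uncertainty set for the transition law. A user rarely knows the right one in advance. It is natural to collect the samples, inspect the policies produced under several risk attitudes, and only then decide.

A guarantee for a fixed measure does not cover this practice, since the final choice depends on the samples. Nor is there a direct union bound, since the three families are infinite-dimensional. For static risk measures of a fixed policy the difficulty disappears: one estimate of the return distribution serves all of them. An iterated measure, however, changes the value function to which it is applied. This leads to our question: \emph{how many samples are needed to learn optimal policies for all iterated risk measures at once?}

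We answer it for the three families, and the answers differ (Table~\ref{tab}). All OCEs together cost $n_0$. All spectral measures cost $H^{1/4}n_0$, with no further dependence on $S$ or $\epsilon$. All law-invariant coherent measures cost $Sn_0$. For a family with one member, our upper bound is $\tilde O(n_0)$. This closes the gap above for $\tau\le1/2$ and extends the bound to every law-invariant coherent measure that is no more risk-averse than $\CVaR_\tau$. The main contribution, however, is the simultaneous guarantee and its exact price.

The exponent $1/4$ comes from two square roots. A Markov decision process (MDP) can amplify a relative change in a spectral measure's distortion function by a factor of order $\sqrt H$, and by no more. A concave function observed at resolution $H^{-1/2}$ has about $H^{1/4}$ degrees of freedom. Our lower bound turns each of them into a separate quantity that must be learned at a constant fraction of the state-action pairs.

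\begin{table}[t]
\centering
\begin{tabular}{lcc}
\hline
\textbf{Risk measures} & \textbf{Lower bound} & \textbf{Upper bound}\\ \hline
One CVaR \citep{DKZ25} & $n_0$ & $n_0/\tau$\\
One OCE with utility $u$ \citep{MT26} & & $SAH^4u(-H)^2/\epsilon^2$\\ \hline
All OCEs (\textbf{this work}) & $n_0$ & $n_0$\\
All mixtures of $k$ CVaRs (\textbf{this work}) & $\min\{k,H^{1/4}\}n_0$ & $\min\{k,H^{1/4}\}n_0$\\
All spectral measures (\textbf{this work}) & $H^{1/4}n_0$ & $H^{1/4}n_0$\\
All law-invariant coherent measures (\textbf{this work}) & $Sn_0$ & $Sn_0$\\ \hline
\end{tabular}
\caption{Total samples for policy learning when $\tau\le1/2$, up to logarithmic factors. The lower bounds for mixtures and spectral measures are displayed for $S\ge H^{3/4}$.}\label{tab}
\end{table}

\section{Related Work}

\textbf{Iterated risk with a fixed measure:}
The closest work is \citet{DKZ25}. Episodic versions were studied by \citet{DWH23} for CVaR and by \citet{XGH23} for OCEs. With a generative model, \citet{MT25} and \citet{BMT26} treat entropic risk, and \citet{MT26} treat general OCEs. The confidence events in these results depend on the measure. The abstract of \citet{MT26} also announces $\tau^{-2}$ as the correct dependence for CVaR. Theorem~\ref{thm:upper} shows that the growth is at most $\tau^{-1}$ when the other parameters are fixed, so the announced dependence cannot hold in that sense.

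\textbf{Risk-neutral and distributionally robust RL with a generative model:}
The risk-neutral rate is $SAH^3/\epsilon^2$ \citep{AMK13,AKY20}. Bounds for a prescribed uncertainty set include \citet{Shi23} and \citet{WDBZ26}. We use the absorbing-state device of \citet{AKY20}. Our Lemma~\ref{lem:sens} is a nonlinear form of the total-variance argument of \citet{AMK13}, applied to a change of risk measure.

\textbf{Many objectives from one dataset:}
\citet{HLLA21} and \citet{Cha21} estimate many static risk functionals of a policy from one estimate of its return distribution. In reward-free RL, a guarantee for all rewards costs an extra factor $S$ \citep{JKSY20}. Our lower bounds borrow from that work the plan of hiding a sign vector in each transition law and reaching these laws through a tree. Here the reward is fixed, and the only freedom is a single law-invariant measure shared by all states. The new task is to determine how many state values such a measure can control independently.

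\section{Preliminaries and Problem Formulation}

\textbf{Notations.} We write $Pf$ for the expectation of $f$ under $P$, $\|\cdot\|$ for the sup norm, and $[J]=\{1,\dots,J\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(SAH/\tau)$. We write $\mathcal N(\mathcal F,\eta)$ for the least number of sup-norm balls of radius $\eta$ that cover $\mathcal F$.

\textbf{Markov Decision Process.} The MDP has $S$ states, $A$ actions, unknown transition laws $P_{s,a}$, a known reward $r(s,a)\in[0,1]$, and discount factor $\gamma\in[1/2,1)$. Put $H=(1-\gamma)^{-1}$.

\textbf{CVaR and Spectral Measures.} A \emph{distortion} is a continuous, concave, nondecreasing function $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$. The spectral measure $\rho_\psi(P,V)$ is the mean of the law with distribution function $t\mapsto\psi(P(V\le t))$. For $V\in[0,H]^S$,
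\begin{equation}\label{eq:dist}
\rho_\psi(P,V)=\int_0^H\big[1-\psi(P(V\le t))\big]\,dt .
\end{equation}
The distortion $\min\{p/\alpha,1\}$ gives
\begin{equation}\label{eq:cvar}
\CVaR_\alpha(P,V)=\max_t\{t-\alpha^{-1}P(t-V)_+\},
\end{equation}
where the maximum is attained at the lower $\alpha$-quantile \citep{RU00}. Every spectral measure is a mixture $\int\CVaR_\alpha\,\mu(d\alpha)$ for a probability measure $\mu$ on $(0,1]$, and $\psi'(0)=\int\alpha^{-1}\mu(d\alpha)$ \citep{Ace02}.

Let $\Spec_\tau$ be the family with $\psi'(0)\le1/\tau$. Let $\Mix_{k,\tau}\subset\Spec_\tau$ consist of the members for which $\mu$ has at most $k$ support points.

\textbf{Coherent and Convex Measures.} Let $\Conv_\tau$ consist of all measures
\begin{equation}\label{eq:kus}
\rho=\inf_{\psi\in\Psi}\{\rho_\psi+\mathrm{pen}(\psi)\},\qquad \inf_{\psi\in\Psi}\mathrm{pen}(\psi)=0,
\end{equation}
where $\Psi$ is any nonempty set of distortions with $\psi'(0)\le1/\tau$. Let $\Coh_\tau$ be the subfamily with $\mathrm{pen}=0$. By the representation theorems of \citet{Kus01} and \citet{FR05}, these are the normalized law-invariant convex and coherent measures, written for rewards, that satisfy $\rho\ge\CVaR_\tau$.

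\textbf{Optimized Certainty Equivalents.} A \emph{utility} is a concave, nondecreasing, $\tau^{-1}$-Lipschitz function $u:\mathbb R\to\mathbb R$ with $u(0)=0$ and $u(x)\le x$. The family $\OCE_\tau$ consists of the measures
\begin{equation}\label{eq:oce}
\rho_u(P,V)=\max_t\{t+Pu(V-t)\}.
\end{equation}
The maximum is attained in $[\min V,\max V]$, so only $u$ on $[-H,H]$ affects the MDP. In particular, entropic risk is included when $1/\tau$ is at least the slope of its utility at $-H$.

The dual formula of \citet{BT07}, after rearranging the density, is \eqref{eq:kus} with $\mathrm{pen}(\psi)=\int_0^1\phi(\psi'(p))\,dp$ and $\phi(z)=\sup_x\{u(x)-zx\}$. Since $\phi(z)=\infty$ for $z>1/\tau$, we have $\OCE_\tau\subset\Conv_\tau$.

\textbf{Iterated Risk Objective and Bellman Operator.} For a stationary, possibly randomized policy $\pi$, define
\[
\cT_\rho V(s)=\max_a\{r(s,a)+\gamma\rho(P_{s,a},V)\},\qquad
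\cT^\pi_\rho V(s)=\sum_a\pi(a|s)\{r(s,a)+\gamma\rho(P_{s,a},V)\}.
\]
Both operators are monotone $\gamma$-contractions. Their fixed points $V^*_\rho,V^\pi_\rho\in[0,H]^S$ are the optimal value and the value of $\pi$.

\textbf{Generative Model.} A query $(s,a)$ returns an independent draw from $P_{s,a}$. A learner may randomize and may choose its queries adaptively.

\textbf{Goal.} Given a family $\cR$, the learner outputs a stationary policy $\wh\pi_\rho$ for each $\rho\in\cR$. It is \emph{$(\epsilon,\delta)$-correct on $\cR$} if, for every MDP,
\begin{equation}\label{eq:goal}
\Pr\Big(\|V^*_\rho-V_\rho^{\wh\pi_\rho}\|\le\epsilon\ \text{ for all }\rho\in\cR\Big)\ge1-\delta .
\end{equation}
This covers every rule for selecting $\rho$ after seeing the samples and the policies. Let $n(\cR,\epsilon)$ be the smallest query budget of an $(\epsilon,1/4)$-correct learner.

\section{Algorithm}

We use model-based value iteration, as \citet{DKZ25} do for CVaR. The samples are collected once, and the planning step is run for whichever measure is later requested.

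\textbf{Empirical Transition Kernel.} Draw $N$ samples at each pair $(s,a)$ and let $\wh P_{s,a}$ be their empirical law. Write $\wh\cT_\rho$ and $\wh\cT_\rho^\pi$ for the resulting operators, and $\wh V_\rho$ for the fixed point of $\wh\cT_\rho$.

\begin{algorithm}[H]
\caption{Value iteration on a shared dataset}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\wh P$, $r$, a risk measure $\rho$, and $T=\lceil H\log(4H^2/\epsilon)\rceil$.
\State $V_0\gets0$.
\For{$t=1,\dots,T$}
\State $V_t\gets\wh\cT_\rho V_{t-1}$.
\EndFor
\State \textbf{Output:} $\wh\pi_\rho(s)\in\arg\max_a\{r(s,a)+\gamma\rho(\wh P_{s,a},V_T)\}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

We measure a family by the value functions it can produce. Its \emph{value dimension} $D(\cR)$ is the least $D\ge1$ such that, in every MDP with parameters $S,A,\gamma$,
\begin{equation}\label{eq:dim}
\log\mathcal N\big(\{V^*_\rho:\rho\in\cR\},\,\eta H\big)\le D\eta^{-3/4}\qquad(0<\eta\le1).
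\end{equation}
Any fixed exponent strictly between $1/2$ and $1$ would serve in place of $3/4$.

\begin{theorem}[Sample Complexity Upper Bound]\label{thm:upper}
Let $\tau\in(0,1]$, $\epsilon\in(0,H]$, $\delta\in(0,1)$ and $\cR\subseteq\Conv_\tau$. Algorithm~\ref{alg} is $(\epsilon,\delta)$-correct on $\cR$ whenever
\[
N\ge C\,\frac{H^4}{\tau\epsilon^2}\Big(D(\cR)+\log\frac{SA}{\delta}\Big).
\]
Moreover, with $L=\log(2H/\tau)$,
\[
D(\OCE_\tau)\le CL^2,\qquad D(\Mix_{k,\tau})\le CkL,\qquad D(\Spec_\tau)\le CH^{1/4}L^2 .
\]
\end{theorem}

\begin{remark}
A single measure has $D=1$. Each member of $\Conv_\tau$, including $\CVaR_\tau$, can therefore be learned from $O(n_0\log(SA/\delta))$ samples, over the whole range of $\epsilon$.
\end{remark}

\begin{proof}[Proof sketch]
The error is controlled by the one-step deviations $|\rho(\wh P_{s,a},\wh V_\rho)-\rho(P_{s,a},\wh V_\rho)|$. Making $s$ absorbing places every $\wh V_\rho$ in a class that is independent of the samples at $s$. We chain over this class using approximations from below, which keeps every increment inside the lower tail and gives the factor $\tau^{-1/2}$. To bound $D$, we replace each measure by a piecewise linear one with nearly the same values. About $H^{1/4}\eta^{-1/2}$ pieces suffice for a distortion, and about $\eta^{-1/2}$ for a utility. The full proof is in Appendix~\ref{app:upper}.
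\end{proof}

The factor $H^{1/4}$ cannot be removed by any learner.

\begin{theorem}[Sample Complexity Lower Bound]\label{thm:lower}
Let $\tau\le1/2$, $S\ge16$, $A\ge2$ and $0<\epsilon\le cH$. Then $n(\OCE_\tau,\epsilon)\ge c\,n_0/\log^2S$, and
\[
n(\Mix_{k,\tau},\epsilon)\ge c\,\frac{\min\{k,H^{1/4},S^{1/3}\}}{\log^3(SA)}\,n_0,\qquad
n(\Spec_\tau,\epsilon)\ge c\,\frac{\min\{H^{1/4},S^{1/3}\}}{\log^3(SA)}\,n_0 .
\]
\end{theorem}

\emph{Lower Bound Analysis.} A strongly concave distortion can be lowered by order $J^{-2}$ at any subset of $J$ equally spaced points without losing concavity. A random walk on order $J^2$ states turns one such change into a value difference of order $H$, provided $J^4\le cH$. The risk measure thus operates $J$ independent switches.

We then give each of about $SA$ actions a hidden bias over these switches. On reaching a switch that is off, the agent can return and try again, which amplifies the bias over the horizon. To be correct for every setting of the switches, the learner must recover order $J$ bits about each action. Appendix~\ref{app:lower} gives the proof.

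\textbf{Nearly Tight Sample Complexity.} Under the assumptions of Theorem~\ref{thm:lower}:
\begin{itemize}
\item $n(\OCE_\tau,\epsilon)=\tilde\Theta\big(SAH^4/(\tau\epsilon^2)\big)$;
\item if $S\ge H^{3/4}$, then $n(\Mix_{k,\tau},\epsilon)=\tilde\Theta\big(\min\{k,H^{1/4}\}\,SAH^4/(\tau\epsilon^2)\big)$;
\item if $S\ge H^{3/4}$, then $n(\Spec_\tau,\epsilon)=\tilde\Theta\big(SAH^{17/4}/(\tau\epsilon^2)\big)$.
\end{itemize}

\section{General Coherent Risk}

We now allow an arbitrary set $\Psi$ in \eqref{eq:kus}. In the language of robust RL, any law-invariant uncertainty set with likelihood ratios at most $1/\tau$ may be selected after sampling.

\begin{theorem}[Coherent Risk Upper Bound]\label{thm:cohupper}
For $\tau,\epsilon,\delta$ as in Theorem~\ref{thm:upper}, Algorithm~\ref{alg} is $(\epsilon,\delta)$-correct on $\Conv_\tau$, and hence on $\Coh_\tau$, with $O\big((S+\log(SA/\delta))\,n_0\big)$ samples in total.
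\end{theorem}

This bound treats every vector in $[0,H]^S$ as a possible value function. One might expect to do better, since the reward is fixed and a law-invariant measure cannot see the names of states. The next theorem shows that at most logarithmic factors can be saved.

\begin{theorem}[Coherent Risk Lower Bound]\label{thm:cohlower}
Let $\tau\le1/2$, $S\ge C$, $A\ge2$ and $0<\epsilon\le cH/\log^2S$. Then
\[
n(\Coh_\tau,\epsilon)\ge\frac{c}{\log^7(SA)}\cdot\frac{S^2AH^4}{\tau\epsilon^2}.
\]
\end{theorem}

The idea is to write the name of a state into the shape of its next-value distribution, using a code on $O(\log S)$ quantiles. One spectral measure recognizes one name, and a minimum of spectral measures recognizes any set of names. This gives order $S$ switches. Both theorems are proved in Appendix~\ref{app:coh}.

\section{Conclusion}

Postponing the choice of an iterated risk measure multiplies the sample complexity by $1$ for OCEs, by $H^{1/4}$ for spectral measures, and by $S$ for law-invariant coherent measures, up to logarithmic factors. Two regimes remain open: our spectral bounds do not match when $S$ is much smaller than $H^{3/4}$, and our lower bounds do not cover $\tau>1/2$. It would also be useful to find the price for the family of all $f$-divergence balls.

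\begin{thebibliography}{99}\small
\bibitem[Acerbi(2002)]{Ace02} C.~Acerbi. Spectral measures of risk: A coherent representation of subjective risk aversion. \emph{Journal of Banking \& Finance}, 26, 2002.
\bibitem[Agarwal et~al.(2020)]{AKY20} A.~Agarwal, S.~Kakade, and L.~F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.
\bibitem[Azar et~al.(2013)]{AMK13} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem[Bahrami et~al.(2026)]{BMT26} A.~Bahrami, O.~Mortensen, and M.~S. Talebi. Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model. arXiv:2610.06931, 2026.
\bibitem[Ben-Tal and Teboulle(2007)]{BT07} A.~Ben-Tal and M.~Teboulle. An old-new concept of convex risk measures: The optimized certainty equivalent. \emph{Mathematical Finance}, 17, 2007.
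\bibitem[Bronshtein(1976)]{Bro76} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17, 1976.
\bibitem[Chandak et~al.(2021)]{Cha21} Y.~Chandak, S.~Niekum, B.~da~Silva, E.~Learned-Miller, E.~Brunskill, and P.~S. Thomas. Universal off-policy evaluation. \emph{NeurIPS}, 2021.
\bibitem[Deng et~al.(2025)]{DKZ25} Z.~Deng, S.~Khan, and S.~Zou. Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model. \emph{AISTATS}, 2025. arXiv:2503.08934.
\bibitem[Du et~al.(2023)]{DWH23} Y.~Du, S.~Wang, and L.~Huang. Provably efficient risk-sensitive reinforcement learning: Iterated CVaR and worst path. \emph{ICLR}, 2023.
\bibitem[Dudley(1967)]{Dud67} R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis}, 1, 1967.
\bibitem[Frittelli and Rosazza~Gianin(2005)]{FR05} M.~Frittelli and E.~Rosazza~Gianin. Law invariant convex risk measures. \emph{Advances in Mathematical Economics}, 7, 2005.
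\bibitem[Hoeffding(1963)]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.
\bibitem[Huang et~al.(2021)]{HLLA21} A.~Huang, L.~Leqi, Z.~C. Lipton, and K.~Azizzadenesheli. Off-policy risk assessment in contextual bandits. \emph{NeurIPS}, 2021.
\bibitem[Jin et~al.(2020)]{JKSY20} C.~Jin, A.~Krishnamurthy, M.~Simchowitz, and T.~Yu. Reward-free exploration for reinforcement learning. \emph{ICML}, 2020.
\bibitem[Kusuoka(2001)]{Kus01} S.~Kusuoka. On law invariant coherent risk measures. \emph{Advances in Mathematical Economics}, 3, 2001.
\bibitem[Mortensen and Talebi(2025)]{MT25} O.~Mortensen and M.~S. Talebi. Recursive entropic risk optimization in discounted MDPs: Sample complexity bounds with a generative model. arXiv:2506.00286, 2025.
\bibitem[Mortensen and Talebi(2026)]{MT26} O.~Mortensen and M.~S. Talebi. On the sample complexity of discounted reinforcement learning with optimized certainty equivalents. arXiv:2605.21763, 2026.
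\bibitem[Rockafellar and Uryasev(2000)]{RU00} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2, 2000.
\bibitem[Ruszczy\'nski(2010)]{Rus10} A.~Ruszczy\'nski. Risk-averse dynamic programming for Markov decision processes. \emph{Mathematical Programming}, 125, 2010.
\bibitem[Shi et~al.(2023)]{Shi23} L.~Shi, G.~Li, Y.~Wei, Y.~Chen, M.~Geist, and Y.~Chi. The curious price of distributional robustness in reinforcement learning with a generative model. \emph{NeurIPS}, 2023.
\bibitem[Wang and Gao(2010)]{WG10} Y.~Wang and F.~Gao. Deviation inequalities for an estimator of the conditional value-at-risk. \emph{Operations Research Letters}, 38, 2010.
\bibitem[Wang et~al.(2026)]{WDBZ26} Y.~Wang, Z.~Deng, N.~D. Bastian, and S.~Zou. Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592, 2026.
\bibitem[Xu et~al.(2023)]{XGH23} W.~Xu, X.~Gao, and X.~He. Regret bounds for Markov decision processes with recursive optimized certainty equivalents. \emph{ICML}, 2023.
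\end{thebibliography}

\appendix

\section{Notations and useful lemmas}

We abbreviate $V^*_{\rho_\psi}$ to $V^*_\psi$ and $V^*_{\rho_u}$ to $V^*_u$, and do the same for operators. Put $L_\eta=\log(2H/(\tau\eta))$.

Each Bellman operator $\cT$ above is monotone and satisfies $\cT(W+x)=\cT W+\gamma x$ for constants $x$. If $V$ is its fixed point, iteration gives the comparison principle
\begin{equation}\label{eq:comp}
W\le\cT W+x\ \Rightarrow\ W\le V+Hx,\qquad W\ge\cT W-x\ \Rightarrow\ W\ge V-Hx .
\end{equation}

The following four lemmas are proved in Appendix~\ref{app:lemmas}. The first adapts chaining \citep{Dud67}. The last two use the square-root rate of piecewise linear approximation that underlies the entropy bound of \citet{Bro76}.

\begin{lemma}\label{lem:chain}
Let $\mathcal F$ be a fixed class of $[0,1]$-valued functions on the states. Suppose $\log\mathcal N(\mathcal F,\eta)\le E\eta^{-3/4}$ for all $\eta\in(0,1]$, where $E\ge1$. Let $\wh P$ be the empirical law of $N$ independent draws from $P$, and put $\lambda=(E+\log(1/\delta))/N$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
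\[
|\wh Pf-Pf|\le C\big(\sqrt{m_f\lambda}+\lambda\big),\qquad m_f=\min\{P(f>0),\wh P(f>0)\}.
\]
\end{lemma}

\begin{lemma}\label{lem:sens}
Suppose two distortions satisfy $|\psi-\tilde\psi|\le\beta\min\{\psi,1-\psi\}+\xi$ pointwise, where $\beta>0$ and $\xi\ge0$. Then $\|V^*_\psi-V^*_{\tilde\psi}\|\le2\beta H^{3/2}+2\xi H^2$ in every MDP.
\end{lemma}

\begin{lemma}\label{lem:spec}
For $\rho_\psi\in\Spec_\tau$ and $\eta\in(0,1]$, there is $\rho_{\tilde\psi}\in\Spec_\tau$ such that $\tilde\psi$ has at most $CH^{1/4}\eta^{-1/2}L_\eta$ linear pieces and $\|V^*_\psi-V^*_{\tilde\psi}\|\le4\eta H$ in every MDP.
\end{lemma}

\begin{lemma}\label{lem:oce}
For every utility $u$ and $\eta\in(0,1]$, there is a utility $\tilde u$ with $\|V^*_u-V^*_{\tilde u}\|\le3\eta H$ in every MDP, such that $\tilde u$ is a minimum of at most $C\eta^{-1/2}L_\eta$ affine functions with slopes in $[0,1/\tau]$ and intercepts in $[0,H/\tau]$.
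\end{lemma}

\section{Proof of Theorem~\ref{thm:upper}: Sample Complexity Upper Bound}\label{app:upper}

\textbf{Step 1: Reduction to one-step errors.} Define
\[
\Delta_\rho=\max_{s,a}\big|\rho(\wh P_{s,a},\wh V_\rho)-\rho(P_{s,a},\wh V_\rho)\big|.
\]
Since $\wh V_\rho\ge\cT_\rho\wh V_\rho-\Delta_\rho$, \eqref{eq:comp} gives $V^*_\rho\le\wh V_\rho+H\Delta_\rho$.

We have $\|V_T-\wh V_\rho\|\le H\gamma^T$, so the greedy policy satisfies $\wh\cT^{\wh\pi_\rho}_\rho\wh V_\rho\ge\wh V_\rho-2H\gamma^T$. Hence $\wh V_\rho\le\cT_\rho^{\wh\pi_\rho}\wh V_\rho+\Delta_\rho+2H\gamma^T$. A second use of \eqref{eq:comp} and the choice of $T$ give
\begin{equation}\label{eq:err}
0\le V^*_\rho-V_\rho^{\wh\pi_\rho}\le2H\Delta_\rho+\epsilon/2 .
\end{equation}

\textbf{Step 2: Removing the dependence on the samples.} Fix $s$. For $x\in[0,H]$, modify the empirical MDP by making $s$ absorbing with reward $x/H$. Let $W_{\rho,x}$ be its optimal value under $\rho$. This vector has three properties:
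\begin{itemize}
\item it does not depend on the samples drawn at $s$;
\item $\|W_{\rho,x}-W_{\rho,x'}\|\le|x-x'|$, by \eqref{eq:comp};
\item $W_{\rho,x}=\wh V_\rho$ when $x=\wh V_\rho(s)$, because $\wh V_\rho$ then solves the modified Bellman equation.
\end{itemize}
Consider the class
\[
\mathcal F_s=\big\{(t-W_{\rho,x})_+/H:\ \rho\in\cR,\ t,x\in[0,H]\big\}.
\]
Cover the ranges of $t$ and $x$ at radius $\eta H/3$, using at most $3/\eta$ points each. For each grid value of $x$, apply \eqref{eq:dim} at the same radius. With $D=D(\cR)$, this gives
\[
\log\mathcal N(\mathcal F_s,\eta)\le2\log(3/\eta)+D(3/\eta)^{3/4}\le7D\eta^{-3/4}.
\]
Condition on the samples at the other states and apply Lemma~\ref{lem:chain}. After a union bound over $(s,a)$, its conclusion holds with probability at least $1-\delta$ for every $P_{s,a}$ and every $f\in\mathcal F_s$, with $\lambda=(7D+\log(SA/\delta))/N$. We work on this event.

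\textbf{Step 3: Controlling $\Delta_\rho$.} Fix $\rho\in\cR$ and $(s,a)$, and write $V=\wh V_\rho$, $P=P_{s,a}$ and $\wh P=\wh P_{s,a}$. For $\alpha\in(0,1]$, let $t$ be the lower $\alpha$-quantile of $V$ under $P$. Then $f=(t-V)_+/H$ belongs to $\mathcal F_s$ and $m_f\le P(V<t)\le\alpha$. By \eqref{eq:cvar},
\[
\CVaR_\alpha(P,V)-\CVaR_\alpha(\wh P,V)\le\frac H\alpha(\wh Pf-Pf)\le CH\Big(\sqrt{\lambda/\alpha}+\lambda/\alpha\Big).
\]
Using the quantile under $\wh P$ bounds the opposite difference in the same way. Both differences are also at most $H$. Therefore
\[
|\CVaR_\alpha(P,V)-\CVaR_\alpha(\wh P,V)|\le CH\sqrt{\lambda/\alpha}\qquad\text{for all }\alpha\in(0,1].
\]
For one fixed $V$ and $\alpha$, this rate is known \citep{WG10}.

For a spectral measure with $\psi'(0)\le1/\tau$, Jensen's inequality gives $\int\alpha^{-1/2}\mu(d\alpha)\le\tau^{-1/2}$. Its deviation at $V$ is thus at most $CH\sqrt{\lambda/\tau}$. This bound is uniform in $\psi$, so it passes through the infimum in \eqref{eq:kus}. Hence $\Delta_\rho\le CH\sqrt{\lambda/\tau}$ for all $\rho\in\cR$. Substituting into \eqref{eq:err} proves the first claim.

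\textbf{Step 4: Bounding the value dimensions.} A distortion with at most $k+1$ pieces and $\psi'(0)\le1/\tau$ is a minimum of $k+1$ affine functions with coefficients in $[0,1/\tau]$. Partition the coefficient space into cubes of side $\eta/(2H)$. Two distortions in one cube differ by at most $\eta/H$. By \eqref{eq:dist} and \eqref{eq:comp}, their optimal values differ by at most $\eta H$. Choosing one distortion from each occupied cube gives an $\eta H$-cover of logarithmic size $CkL_\eta$. This applies in particular to $\Mix_{k,\tau}$.

Together with Lemma~\ref{lem:spec}, it gives a $5\eta H$-cover for $\Spec_\tau$ of logarithmic size $CH^{1/4}\eta^{-1/2}L_\eta^2$.

For the utilities of Lemma~\ref{lem:oce}, use cubes of the same side. Two utilities in one cube differ by at most $\eta$ on $[-H,H]$. By \eqref{eq:oce} and \eqref{eq:comp}, their optimal values differ by at most $\eta H$. So $\OCE_\tau$ has a $4\eta H$-cover of logarithmic size $C\eta^{-1/2}L_\eta^2$.

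Rescaling $\eta$ and using $L_\eta\le CL\eta^{-1/8}$ gives the three bounds. \qed

\section{Proof of Theorem~\ref{thm:lower}: Sample Complexity Lower Bound}\label{app:lower}

\subsection{Construction of hard problem instances}

\textbf{Units.} Every nonabsorbing state has reward $1/2$. An absorbing state \emph{of value $v\in[-1,1]$} has reward $(1+v)/2$. In the lower-bound constructions we report $2V/H-1$ in place of $V$. All measures used are coherent, so the Bellman equation at a nonabsorbing state becomes
\[
V(s)=\gamma\max_a\rho(P_{s,a},V),
\]
and similarly for a policy. The required accuracy becomes $\bar\epsilon=2\epsilon/H$.

\textbf{Admissible measures.} Put $\kappa=3\tau/2\le3/4$. A \emph{profile} is a concave function $f$ on $[0,1]$ with $f(0)=0$, $f(1)=1$ and slopes in $[1/2,3/2]$. It defines the distortion $\psi(p)=f(\min\{p/\kappa,1\})$, which has $\psi'(0)\le1/\tau$. A measure is \emph{admissible} if it is a minimum of finitely many spectral measures of this form. For example, $\CVaR_\kappa$ is admissible.

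Suppose a lottery pays $x$ with probability $\kappa(1-d)$, where $|d|\le1/4$, and pays $y\ge x$ otherwise. By the slope bounds, its value under any admissible measure lies in
\begin{equation}\label{eq:two}
\Big[x+\tfrac12d_+(y-x),\ \ x+\tfrac32d_+(y-x)\Big].
\end{equation}

\textbf{Switchboards.} A \emph{switchboard for $\cR$}, with $J$ switches and margin $g\in(0,1/8]$, consists of a Markov chain on at most $S/4$ states, distinct states $z_1,\dots,z_J$ of the chain, and admissible measures $\rho_B\in\cR$ for $B\subseteq[J]$, such that
\[
V_{\rho_B}(z_j)\in[g,8g]\quad(j\in B),\qquad V_{\rho_B}(z_j)=0\quad(j\notin B).
\]
Inside the chain, all actions have the same effect.

\begin{lemma}\label{lem:board}
If $J\ge1$ and $16J\le\min\{k,H^{1/4},S^{1/3}\}$, then $\Mix_{k,\tau}$ has a switchboard with $J$ switches and margin $1/8$.
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. We now build an MDP around any switchboard with $J=2K$ switches.

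\textbf{Blocks.} Let $h_0=\lfloor\log_2(S/8)\rfloor$. There are two cases.
\begin{itemize}
\item If $\gamma^{h_0+2}\ge1/4$, there is one block, a complete binary tree of depth $h=h_0$. At an inner node, the first action leads to the left child and the others lead to the right child. The \emph{return state} $o$ is the root. Put $w=\gamma^{h+2}$.
\item Otherwise there are $2^{h_0}$ blocks, each a single state that is both root and leaf, and $h=0$. The return state $o$ is a separate absorbing state of value $0$. Put $w=0$.
\end{itemize}
Let $\Gamma=1/(1-w)$. In both cases, for any block root $s_0$ and the value $V$ of any policy,
\begin{equation}\label{eq:cases}
\gamma^{h+2}\ge\tfrac14,\qquad\gamma^{h+2}V(o)=wV(s_0),\qquad\Gamma\ge\frac{3H}{4\log_2S}.
\end{equation}
The last inequality follows from $1-\gamma^{h_0+2}\le(h_0+2)/H\le(\log_2S)/H$.

Set
\[
c_1=\frac1{768},\qquad v_0=\frac{8\bar\epsilon}{c_1},\qquad\sigma=\frac{64v_0}{g\Gamma}.
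\]
Assume $\epsilon\le cgH$, with $c$ small enough that $v_0\le g/128$. Then $\sigma\le1/2$.

\textbf{Relays and arms.} Add \emph{relay} states $y_0,\dots,y_{2K}$. At $y_j$ with $j\ge1$, the first action leads to $z_j$ and the others lead to $o$. All actions at $y_0$ lead to $o$.

In each block, one leaf-action pair is the \emph{stop action}. It leads to an absorbing state of value $\gamma^{-h-1}v_0/2$, so it is worth $v_0/2$ from the root. Every other leaf-action pair is an \emph{arm}. There are at least $SA/32$ arms.

Arm $e$ has a hidden vector $\theta_e\in\{-1,1\}^K\cup\{0\}$ and transition law $P_{\theta_e}$, where
\[
P_\theta(y_{2i-1})=\frac{\kappa}{4K}(1+\sigma\theta_i),\qquad
P_\theta(y_{2i})=\frac{\kappa}{4K}(1-\sigma\theta_i),\qquad
P_\theta(y_0)=\frac{3\kappa}4 .
\]
The remaining mass $1-5\kappa/4>0$ goes to an absorbing state of value $g$. We have used at most $3S/4+4\le S$ states, and we add isolated absorbing states to reach $S$. Only the vectors $\theta_e$ are unknown to the learner. Bounding relative entropy by the $\chi^2$-divergence gives
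\begin{equation}\label{eq:kl}
\KL(P_\theta\|P_0)\le\kappa\sigma^2,\qquad\KL(P_0\|P_\theta)\le\kappa\sigma^2 .
\end{equation}

\textbf{The measures.} For $b\in\{-1,1\}^K$, let $\rho_b=\rho_B$, where $B$ contains $2i-1$ if $b_i=1$ and contains $2i$ if $b_i=-1$. Call $y_0$ and the relays $y_j$ with $j\notin B$ \emph{off}. Write $\mathrm{cor}(\theta,b)=\langle\theta,b\rangle/K$. Arm $e$ leads to an off relay with probability
\begin{equation}\label{eq:off}
\kappa\big(1-\sigma\,\mathrm{cor}(\theta_e,b)/4\big).
\end{equation}

\subsection{Establishing the minimax lower bound}

\textbf{Step 1: A good policy performs a correlation test.} Fix a block with root $s_0$, a vector $b$, and a stationary policy $\pi$. Values are taken under $\rho_b$. Let $\bar c$ be the largest of $0$ and the numbers $\mathrm{cor}(\theta_e,b)$ over the arms of the block. Let $\nu$ be the probability that one pass through the block under $\pi$ ends with the stop action, and put
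\[
t(\pi)=\frac{(1-\nu)(1-w)}{1-(1-\nu)w}\in[0,1].
\]
This number does not depend on the hidden vectors. We claim that, if $\pi$ is $\bar\epsilon$-optimal,
\begin{equation}\label{eq:test}
\bar c=1\ \Rightarrow\ t(\pi)\ge c_1,\qquad\qquad\bar c\le c_1\ \Rightarrow\ t(\pi)<c_1 .
\end{equation}

Blocks and relays have nonnegative values, since every exit from them has nonnegative value. Under $\pi$, an off relay is worth at most $\gamma V^\pi(o)$, and any other successor of an arm is worth at most $\gamma V^\pi(o)+8g$. Monotonicity, \eqref{eq:two} and \eqref{eq:off} give $\rho_b(P_{\theta_e},V^\pi)\le\gamma V^\pi(o)+3g\sigma\bar c$. By \eqref{eq:cases},
\[
V^\pi(s_0)\le\nu v_0/2+(1-\nu)\big(wV^\pi(s_0)+3g\sigma\bar c\big).
\]
Solving this inequality and using $g\sigma\Gamma=64v_0$, we obtain
\begin{equation}\label{eq:pol}
V^\pi(s_0)\le(1-t(\pi))\,v_0/2+192\,t(\pi)\,v_0\,\bar c .
\end{equation}

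Suppose $\bar c\le c_1$. The right side of \eqref{eq:pol} is at most $v_0/2-t(\pi)v_0/4$, while stopping gives $V^*(s_0)\ge v_0/2$. Hence $t(\pi)\le4\bar\epsilon/v_0=c_1/2$.

Suppose $\bar c=1$. We first show that $V^*(s_0)\ge v_0$. This is clear if $V^*(s_0)>g/2$. Otherwise $V^*(o)\le g/2$. The off relays are worth $\gamma V^*(o)$, and the other successors of an arm are worth at least $\gamma g$. For an arm of correlation $1$, \eqref{eq:two} gives $\rho_b(P_{\theta_e},V^*)\ge\gamma V^*(o)+\gamma g\sigma/16$. By \eqref{eq:cases},
\[
V^*(s_0)\ge wV^*(s_0)+g\sigma/64,
\]
which again gives $V^*(s_0)\ge v_0$. Since $\bar\epsilon\le v_0/4$, \eqref{eq:pol} now implies $3/4\le1/2+192\,t(\pi)$. This proves \eqref{eq:test}.

\textbf{Step 2: Recovering the hidden vectors.} Assume $c_1^2K\ge2\log(8SA)$. Draw the $\theta_e$ independently and uniformly from $\{-1,1\}^K$, and run an $(\epsilon,1/4)$-correct learner. Let $\mathbb P$ be the joint law of the vectors and the transcript, including the output. Let $N_e$ count the queries to arm $e$.

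Fix $e$, and use the statistic $t$ of its block. Define $\wh\theta_e$ as the first $b$, in a fixed order, such that
\[
t(\wh\pi_{\rho_b})\ge c_1\qquad\text{and}\qquad\mathrm{cor}(\theta_{e'},b)\le c_1\ \text{ for all }e'\ne e.
\]
If there is no such $b$, take the all-ones vector. This estimate uses only the output and the other hidden vectors.

By Hoeffding's inequality, $\theta_e$ has correlation at most $c_1$ with all the other vectors, except with probability $SAe^{-c_1^2K/2}\le1/8$. Suppose this holds and the event in \eqref{eq:goal} occurs. The first implication of \eqref{eq:test} shows that $b=\theta_e$ qualifies. The second shows that every qualifying $b$ has $\mathrm{cor}(\theta_e,b)>c_1$. So the event $G=\{\mathrm{cor}(\theta_e,\wh\theta_e)>c_1\}$ has $\mathbb P(G)\ge5/8$.

Let $\mathbb Q$ be the law of the same experiment when queries to $e$ are answered from $P_0$. Under $\mathbb Q$, the estimate $\wh\theta_e$ is independent of $\theta_e$, so $\mathbb Q(G)\le e^{-c_1^2K/2}$. The chain rule, \eqref{eq:kl} and data processing give
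\[
\kappa\sigma^2\,\E N_e\ge\KL(\mathbb P\|\mathbb Q)\ge\mathbb P(G)\log\frac1{\mathbb Q(G)}-\log2\ge\frac{c_1^2K}8 .
\]
Sum over the arms, and substitute the value of $\sigma$ and the bound on $\Gamma$ from \eqref{eq:cases}:
\begin{equation}\label{eq:many}
n(\cR,\epsilon)\ge c\,\frac{SAK}{\kappa\sigma^2}\ge c\,\frac{Kg^2\,n_0}{\log^2S}.
\end{equation}

\textbf{Step 3: A single measure.} Suppose only that $\CVaR_\kappa\in\cR$. Use the same construction with $K=1$ and $g=1/8$, and let $z_1,z_2$ be absorbing states of values $g$ and $0$. Step 1 applies with $b=1$ and $\rho_b=\CVaR_\kappa$.

Compare the instance in which all hidden vectors are $0$ with the instance in which only $\theta_e$ is changed to $1$. By \eqref{eq:test}, the event $t(\wh\pi_{\rho_b})\ge c_1$ in the block of $e$ has probability at most $1/4$ in the first and at least $3/4$ in the second. By \eqref{eq:kl} and data processing, $\kappa\sigma^2\E N_e\ge\frac12\log3$ in the first instance. Summing over $e$ gives
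\begin{equation}\label{eq:one}
n(\cR,\epsilon)\ge c\,n_0/\log^2S\qquad(\epsilon\le cH).
\end{equation}

\textbf{Step 4: Putting the results together.} All our families contain $\CVaR_\kappa$, so \eqref{eq:one} proves the claim for $\OCE_\tau$.

For $\Mix_{k,\tau}$, put $M=\min\{k,H^{1/4},S^{1/3}\}$ and $K=\lfloor M/32\rfloor$. If $c_1^2K\ge2\log(8SA)$, apply Lemma~\ref{lem:board} and \eqref{eq:many}. Otherwise $M\le C\log(SA)$, and \eqref{eq:one} suffices. The claim for $\Spec_\tau$ follows by taking $k\ge H^{1/4}$. \qed

\section{Proofs for General Coherent Risk}\label{app:coh}

\subsection{Proof of Theorem~\ref{thm:cohupper}}

The cube $[0,H]^S$ has an $\eta H$-cover of logarithmic size at most $S\log(1/\eta)\le S\eta^{-3/4}$. Thus $D(\Conv_\tau)\le S$, and Theorem~\ref{thm:upper} applies. \qed

\subsection{Proof of Theorem~\ref{thm:cohlower}}

We construct a switchboard with $J=2\lfloor S/16\rfloor$ switches, in the units of Appendix~\ref{app:lower}.

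\textbf{A code.} Let $d=\lceil16\log J\rceil+1$. Hoeffding's inequality and a union bound give $J$ vectors in $\{-1,1\}^d$ with pairwise inner products at most $d/2$. Replace each entry $x$ by the four entries $(x,-x,-x,x)$. This yields $\chi^1,\dots,\chi^J\in\{-1,1\}^\ell$, where $\ell=4d$, with pairwise inner products at most $\ell/2$. Each $\chi^j$ is orthogonal to every affine function of the index $i\in[\ell]$. Put $\chi^0=0$.

\textbf{Profiles.} For $0\le j\le J$, define
\[
\omega^j_i=\frac1\ell+\frac{\ell+1-2i}{4\ell^2}-\frac{\chi^j_i}{4\ell^2}.
\]
These weights are nonincreasing in $i$, sum to $1$, and satisfy $\ell\omega^j_i\in[3/4,5/4]$. So the piecewise linear function with increment $\omega^j_i$ on $[(i-1)/\ell,i/\ell]$, starting at $0$, is a profile. Let $\rho^j$ be its spectral measure.

\textbf{Lotteries.} Put $a_i=i/(2\ell)-a_0$, with $a_0$ chosen so that $\langle\omega^0,a\rangle=1/(16\ell^2)$. Then $0\le a_0\le1/2$. For $j\in[J]$, the numbers $v^j_i=a_i+\chi^j_i/(4\ell)$ are nondecreasing in $i$ and lie in $[-1,1]$.

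State $z_j$ moves to an absorbing state of value $v^j_i$ with probability $\kappa/\ell$ for each $i$, and to one of value $1$ otherwise. All switches share the same $2\ell+1$ absorbing states, so the chain has at most $S/4$ states when $S\ge C$. By orthogonality, the value of this lottery under $\rho^{j'}$ is
\[
\langle\omega^{j'},v^j\rangle=\frac1{16\ell^2}\Big(1-\frac{\langle\chi^{j'},\chi^j\rangle}{\ell}\Big).
\]
It equals $0$ if $j'=j$, equals $1/(16\ell^2)$ if $j'=0$, and is at least $1/(32\ell^2)$ otherwise.

\textbf{Switches.} For $B\subseteq[J]$, let $\rho_B$ be the minimum of $\rho^0$ and all $\rho^j$ with $j\in[J]\setminus B$. This measure is admissible and belongs to $\Coh_\tau$. Put $g=1/(64\ell^2)$. After discounting by $\gamma\ge1/2$, the value of $z_j$ is $0$ for $j\notin B$ and lies in $[g,4g]$ for $j\in B$.

We have a switchboard with $K=J/2\ge cS$ and $g\ge c/\log^2S$. If $c_1^2K\ge2\log(8SA)$, then \eqref{eq:many} gives $n(\Coh_\tau,\epsilon)\ge cSn_0/\log^6S$. Otherwise $S\le C\log(SA)$, and \eqref{eq:one} gives the claim. \qed

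\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:chain}}

Let $h$ take values in $[0,1]$. By \citet[Theorem~1]{Hoe63}, $\Pr(\wh Ph\ge p)\le e^{-N\mathrm{kl}(p\|Ph)}$ for $p\ge Ph$, where $\mathrm{kl}$ is the Bernoulli relative entropy. The same holds for the lower tail. Since $\mathrm{kl}(p\|q)\ge(\sqrt p-\sqrt q)^2$, we have $|(\wh Ph)^{1/2}-(Ph)^{1/2}|\le\sqrt x$ except with probability $2e^{-Nx}$. In that case
\begin{equation}\label{eq:hoef}
|\wh Ph-Ph|\le2\sqrt{x\min\{Ph,\wh Ph\}}+x .
\end{equation}

Put $\eta_j=2^{-j}$ and $a_j=\eta_j^{-3/4}$. For each $j\ge1$, fix an $\eta_j$-cover of size at most $e^{Ea_j}$. Given $f\in\mathcal F$, choose a center $g_j$ within $\eta_j$ of $f$, and set $f_j=(g_j-\eta_j)_+$ and $f_0=0$. Then $0\le f_j\le f$ and $f-f_j\le2\eta_j$.

The positive and negative parts of $(f_j-f_{j-1})/(4\eta_j)$ therefore take values in $[0,1]$ and vanish wherever $f=0$. As $f$ varies, at most $2e^{2Ea_j}$ such functions arise at level $j$. Apply \eqref{eq:hoef} to all of them with $x=6\lambda a_j$. The total failure probability is at most $\sum_{j\ge1}4\delta e^{-4a_j}<\delta$.

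On the remaining event, summing the increments gives
\[
|\wh Pf-Pf|\le\sum_{j\ge1}8\eta_j\Big(2\sqrt{6\lambda a_jm_f}+6\lambda a_j\Big)\le C\big(\sqrt{m_f\lambda}+\lambda\big),
\]
because $\sum_j\eta_ja_j<\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:sens}}

We may assume $\beta\le1/(2\sqrt H)$, since otherwise the bound exceeds $H$. Let $W=V^*_{\tilde\psi}$ and $\zeta=\beta/\sqrt H\le1/(2H)$.

Fix $(s,a)$. Let $X$ have distribution function $F(t)=\psi(P_{s,a}(W\le t))$ and standard deviation $\varsigma$, and put $y=\rho_{\tilde\psi}(P_{s,a},W)$. The integral $\int_0^H\min\{F,1-F\}$ is the mean absolute deviation of $X$ about a median, so it is at most $\varsigma$. By \eqref{eq:dist},
\[
|y-\E X|\le\beta\varsigma+\xi H .
\]

The function $\varphi(v)=v+\zeta v^2$ is increasing and $2$-Lipschitz on $[0,H]$. Because it preserves order, $\rho_\psi(P_{s,a},\varphi\circ W)=\E\varphi(X)=\varphi(\E X)+\zeta\varsigma^2$. Consequently
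\[
\varphi(y)\le\E\varphi(X)-\zeta\varsigma^2+2\beta\varsigma+2\xi H\le\E\varphi(X)+\beta^2/\zeta+2\xi H .
\]
For $r\in[0,1]$, convexity gives $(r+\gamma y)^2\le(1-\gamma)(Hr)^2+\gamma y^2\le H+\gamma y^2$. Hence $\varphi(r+\gamma y)\le r+\gamma\varphi(y)+\zeta H$. Maximizing over $a$ and using $\beta^2/\zeta=\zeta H=\beta\sqrt H$, we get
\[
\varphi\circ W\le\cT_\psi(\varphi\circ W)+2\beta\sqrt H+2\xi H .
\]
By \eqref{eq:comp}, $W\le\varphi\circ W\le V^*_\psi+2\beta H^{3/2}+2\xi H^2$.

For the other direction take $\varphi(v)=v-\zeta(H-v)^2$, which is also increasing and $2$-Lipschitz on $[0,H]$. Now $\E\varphi(X)=\varphi(\E X)-\zeta\varsigma^2$ and $(H-r-\gamma y)^2\le H+\gamma(H-y)^2$. The same calculation gives $\varphi\circ W\ge\cT_\psi(\varphi\circ W)-2\beta\sqrt H-2\xi H$. Since $W\ge\varphi\circ W$, \eqref{eq:comp} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:spec}}

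Put $q=\eta^{1/2}H^{-1/4}$ and $\xi=\eta/H$. Let $\tilde\psi$ interpolate $\psi$ linearly between $0$, $1$ and the following knots:
\begin{itemize}
\item for $y=\tau^{-1}(1+q)^{-i}$, a maximizer of $\psi(p)-yp$;
\item for $y=\frac12(1+q)^{-i}$, the points where $\psi=y$ and where $\psi=1-y$.
\end{itemize}
In both lists, $i$ runs from $0$ up to the first index with $y\le\xi$. There are at most $CL_\eta/q$ knots, and $\tilde\psi$ is a distortion with $\tilde\psi'(0)\le1/\tau$.

Consider an interval between consecutive knots, and let $I$ be the increment of $\psi$ on it. The interpolation error is at most $I$. If the slope of $\psi$ stays at most $\xi$, or if $\min\{\psi,1-\psi\}$ does, then $I\le\xi$.

Otherwise the slope varies by a factor of at most $1+q$, so the error is at most $qI$. The second list of knots also ensures $I\le q\min\{\psi,1-\psi\}$ throughout the interval.

Thus $|\psi-\tilde\psi|\le q^2\min\{\psi,1-\psi\}+\xi$. Apply Lemma~\ref{lem:sens} with $\beta=q^2=\eta/\sqrt H$. \qed

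\subsection{Proof of Lemma~\ref{lem:oce}}

For $0<|x|\le H$, let $\Lambda_x$ be the supporting line of $u$ at $x$ whose slope is the right derivative. Let $b(x)=\Lambda_x(0)$. Concavity and the slope bounds imply that $0\le b(x)\le|x|/\tau$, and that $b$ is nondecreasing in $|x|$ on each side of $0$.

Suppose $a$ and $x$ have the same sign. The affine function $\Lambda_a-\Lambda_x$ is nonpositive at $a$. Expressing its value at $x$ through its values at $0$ and $a$ gives
\begin{equation}\label{eq:tan}
\Lambda_a(x)-u(x)\le|1-x/a|\,|b(a)-b(x)|.
\end{equation}

Put $q=\sqrt{\eta/2}$, and treat each side of $0$ separately. Group the points with $b(x)>\eta$ according to the pair
\[
\big(\lfloor\log_{1+q}|x|\rfloor,\ \lfloor\log_{1+q}b(x)\rfloor\big).
\]
Here $|x|\in(\tau\eta,H]$ and $b(x)\in(\eta,H/\tau]$. Both coordinates are monotone in $|x|$, so there are at most $CL_\eta/q$ groups. Choose a representative $a$ from each. The points with $b(x)\le\eta$ form one more group. Choose its representative so that $|a|$ is at least half the supremum of $|x|$ in the group.

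By \eqref{eq:tan}, every $x$ has a representative $a$ with $\Lambda_a(x)\le u(x)+q^2b(a)+\eta$. Let $\tilde u$ be the minimum of the identity and the lines $\Lambda_a$ of all representatives. It is a utility with $\tilde u\ge u$. For $0<|x|\le H$,
\[
\tilde u((1+\eta)x)\le(1+\eta)\Lambda_a(x)-\eta\,b(a)\le(1+\eta)u(x)+2\eta,
\]
since $(1+\eta)q^2\le\eta$. The resulting inequality is trivial at $x=0$.

By \eqref{eq:oce}, $\rho_{\tilde u}(P,(1+\eta)V)\le(1+\eta)\rho_u(P,V)+2\eta$ for all $V\in[0,H]^S$. As rewards are nonnegative,
\[
\cT_{\tilde u}\big((1+\eta)V^*_u\big)\le(1+\eta)V^*_u+2\eta .
\]
Now \eqref{eq:comp} and $\tilde u\ge u$ give $V^*_u\le V^*_{\tilde u}\le(1+\eta)V^*_u+2\eta H\le V^*_u+3\eta H$. \qed

\subsection{Proof of Lemma~\ref{lem:board}}

\textbf{Profiles.} Put $\ell=8J$, $m=4\ell^2$ and $f_0(x)=x+x(1-x)/4$. For $j\in[J]$, let $x_j=(J+j)/\ell\in(1/8,1/4]$ and $p_j=f_0(x_j)\in(1/8,1/3)$.

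Given $B\subseteq[J]$, take the values of $f_0$ on the grid $\{i/\ell\}$ and subtract $1/m$ at each $x_j$ with $j\in B$. Let $f_B$ be the linear interpolant.

The second differences of $f_0$ on the grid equal $-1/(2\ell^2)=-2/m$, and the perturbation increases each by at most $2/m$. So $f_B$ is concave. The slopes of $f_0$ lie in $[3/4,5/4]$, and the perturbation changes each chord slope by at most $\ell/m\le1/4$. Thus $f_B$ is a profile. Its spectral measure $\rho_B$ mixes the CVaRs at the $\ell\le k$ levels $\kappa i/\ell$, so $\rho_B\in\Mix_{k,\tau}$.

On $[1/2,1]$, the function $f_B$ does not depend on $B$, and $f_B(1/2)=9/16<1-p_j$. Hence there is $x'_j\in(1/2,1)$ with $f_B(x'_j)=1-p_j$ for every $B$.

\textbf{The walks.} Switch $j$ is a separate walk on $\{-m,\dots,m\}$, with $z_j$ at position $0$. The endpoints $\pm m$ are absorbing with values $\pm1$. From an interior position, the walk moves down with probability $\kappa x_j$, moves up with probability $1-\kappa x'_j$, and otherwise stays. The number of states is $J(2m+1)\le513J^3\le S/4$.

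On any nondecreasing function of the position, $\rho_B$ acts as the expectation for a distorted walk with
\[
p_{\rm up}=p_j,\qquad p_{\rm down}=p_j-\mathbf 1\{j\in B\}/m .
\]
Let $(X_t)$ be this distorted walk and $U$ its absorption time. Define
\[
G(i)=\E_i[\gamma^U;X_U=m]-\E_i[\gamma^U;X_U=-m].
\]
A walk from $i$ must pass through $i+1$ to reach $m$, so the first term is nondecreasing in $i$. Likewise, the second is nonincreasing. Therefore $G$ is nondecreasing and solves the Bellman equation for $\rho_B$. By uniqueness, it is the value function.

\textbf{The margin.} Reflect a path from $0$ to $m$ about $0$. Its length is unchanged, and its probability is divided by $R=(p_{\rm up}/p_{\rm down})^m$. Hence
\[
G(0)=\frac{R-1}{R+1}\,\E_0\gamma^U .
\]
If $j\notin B$, then $R=1$ and $G(0)=0$.

If $j\in B$, then $R\ge(1+3/m)^m\ge4$. The drift is $1/m$, so Wald's identity gives $\E_0U=m\,\E_0X_U\le m^2=(16J)^4\le H$. By Jensen's inequality and $H\ge2$, we have $\E_0\gamma^U\ge\gamma^H\ge1/4$. Thus $3/20\le G(0)\le1$, as required for margin $1/8$. \qed

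\end{document}
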